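# Network Structures That Make Concave Minimization Tractable: A Dichotomy for Production-Transportation, Planar Flow and Tension Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask which network structures allow separable concave minimization in pseudo-polynomial time when the number of nonlinear variables is unbounded. Every arc has bounds and a convex piecewise linear cost, and marked arcs carry an additional concave cost. For flows, we assume either that the marked arcs share a node, as in the production-transportation problem on an arbitrary network, or that the network is planar. The only obstruction is then a square grid with a factory at every node of one side. If one such grid is excluded as a minor, the problem is solvable in pseudo-polynomial time. On a recursively enumerable class that has all these grids as minors it is not, unless FPT = W[1], and on a minor-closed such class it is strongly NP-hard. We prove the same dichotomy, with a dual grid, for tension problems on arbitrary graphs.

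**Key words:** Global optimization, concave minimization, production-transportation problem, network flow, graph minor, computational complexity.

## 1 Introduction

In this paper, we determine, for three families of concave minimization problems on networks, when the structure of the constraints can take the place of low rank. The leading example is the production-transportation problem. A source is joined to $r$ factories by arcs with concave production costs, and the goods travel on to customers through a capacitated network with linear costs.

Kuno and Nagai [14] designed a simplicial branch-and-bound algorithm whose relaxations keep the original constraints, so that each bounding problem for this example is a network flow problem. The structure makes each bound cheap, but the branching still takes place in a space whose dimension grows with $r$. We ask which structures remove the need for such a search. Unlike [14], we assume that the objective function is separable.

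Several sufficient conditions are known. Tuy, Ghannadan, Migdalas and Värbrand gave polynomial algorithms for a fixed number of factories [20], and for uncapacitated networks with fixed numbers of sources and nonlinear arcs [19]. Del Pia [5] gave an approximation scheme for a fixed number of concave quadratic arcs. Erickson, Monma and Veinott [6] solved uncapacitated planar problems whose sources and sinks lie on few faces. On the negative side, the production-transportation problem is NP-hard in general [10]. Ahmed, He, Li and Nemhauser [1] separated easy from hard cases on grids, with concave costs allowed on all arcs. To our knowledge, no necessary and sufficient condition has been given in terms of the network and the position of its nonlinear arcs.

We give such a condition for production-transportation problems on arbitrary networks and for planar flow problems with nonlinear arcs anywhere. Assuming FPT $\neq$ W[1], a recursively enumerable class of these structures admits a pseudo-polynomial algorithm if and only if it excludes some *production grid* as a minor. This is a square grid whose factories are the nodes of one side. A dual condition settles tension problems, which arise in project scheduling [7], on arbitrary graphs. The form of the statement follows Grohe's classification of constraint satisfaction problems [9].

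There are two main steps. The first is to show that the production grid is hard, although it is planar and its whole interior is convex. We make an optimal flow in the grid compute an arbitrary linear map, using alternating potentials like those used to probe resistor networks [3]. The second is a decomposition based on the rooted grid theorem of Marx, Seymour and Wollan [15]. When the nonlinear arcs share a node, this decomposition is essentially known [11], and similar ones have been used for integer programs [8] and Steiner trees [13]. Planar flows and tensions need a finer decomposition, in which unboundedly many nonconvex subproblems are combined by minimum cuts.

Section 2 states the problems and results. Section 3 proves the hardness results, and Section 4 develops the algorithm. Section 5 treats real data and completes the dichotomy.

## 2 Problem settings and main results

A *structure* is a pair $(G,R)$, where $G=(V,E)$ is a connected directed graph with $m$ arcs and $R\subset E$ is a set of $r$ *nonlinear arcs*. Parallel arcs are allowed. Loops contribute independent terms and are discarded. We consider the flow problem

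$$
\mathrm{F}\left|\begin{array}{ll}
\text{minimize} & \displaystyle\sum_{e\in E} f_e(x_e)\\
\text{subject to} & \displaystyle\sum_{e\text{ leaving }v}x_e-\sum_{e\text{ entering }v}x_e=b_v\quad (v\in V),\qquad \mathbf l\le\mathbf x\le\mathbf u,
\end{array}\right.
$$

where $\sum_v b_v=0$, and the tension problem

$$
\mathrm{T}\left|\begin{array}{ll}
\text{minimize} & \displaystyle\sum_{e\in E} f_e(x_e)\\
\text{subject to} & x_e=\pi_v-\pi_w\quad (e=(v,w)\in E),\qquad \mathbf l\le\mathbf x\le\mathbf u .
\end{array}\right.
$$

The cost $f_e$ is convex for $e\notin R$, and is a convex function plus a concave function for $e\in R$. Bounds may be negative, so the directions of the arcs are immaterial.

Until Section 5, the entries of $\mathbf b,\mathbf l,\mathbf u$ are integers of absolute value at most $U\ge2$. Each $f_e$ is given by a table of integer values at the integers and is linear in between. The convex parts can be expressed by linear programming, so F and T are concave minimization problems with $r$ nonlinear variables. The constraints are totally unimodular and the objective function is linear on each unit box. Hence every feasible instance has an integral optimal solution. An algorithm is *pseudo-polynomial* if its running time is polynomial in $m$, $U$ and the bit length of the costs.

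A *minor* of $(G,R)$ is obtained by deleting, contracting and reversing arcs, deleting isolated nodes, and removing arcs from $R$. Two families of structures will be important:

- The *production grid* $\Gamma_k$ is the $k\times k$ grid together with a source $s$, joined to the $k$ nodes of the top row. The $k$ arcs at $s$ are the nonlinear ones.
- The grid $\Lambda_k$ is the $(k+1)\times(k+1)$ grid in which the $k$ arcs of the top row are the nonlinear ones.

Let $\gamma(G,R)$ be the largest $k$ such that $\Gamma_k$ is a minor of $(G,R)$, or zero if there is none. Define $\lambda(G,R)$ from $\Lambda_k$ in the same way.

**Theorem 2.1** *For every $k$ there is a constant $d(k)$ such that each of the following can be solved with $(mU)^{d(k)}$ arithmetic operations, and in pseudo-polynomial time:*

(a) *problem F, if $\gamma(G,R)<k$ and the arcs of $R$ have a common end;*

(b) *problem T, if $\lambda(G,R)<k$;*

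(c) *problem F, if $\gamma(G,R)<k$ and $G$ is planar.*

**Theorem 2.2** *Let $\mathcal C$ be any class of structures on which $\gamma$ is unbounded.*

(a) *If $\mathcal C$ is closed under connected minors, then F is strongly NP-hard on $\mathcal C$.*

(b) *If $\mathcal C$ is recursively enumerable and FPT $\ne$ W[1], then F has no polynomial algorithm on $\mathcal C$, even when all numbers are written in unary.*

*The same statements hold for T if $\lambda$ is unbounded on $\mathcal C$.*

**Example 2.1** The value of $\gamma$ is at most $r$ and at most the treewidth of $G$, but it can be far smaller than both. Let $G$ be planar, with all nonlinear arcs on the boundaries of $h$ faces. The nonlinear arcs of a $\Gamma_k$ minor lie in a minimal cut of $G$, that is, in a cycle of the dual graph. Such a cycle visits each face at most once, so $\gamma\le2h$. In particular, flow problems on the grids $\Lambda_k$ are pseudo-polynomially solvable, while those on the grids $\Gamma_k$ are strongly NP-hard. ■

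**Example 2.2** Two nodes joined by parallel nonlinear arcs have $\gamma=1$. With the costs $\min\{x_e,u_e-x_e\}$ on $[0,u_e]$, problem F contains the subset sum problem. Thus the dependence on $U$ in Theorem 2.1 cannot be made polynomial in $\log U$ unless P = NP. ■

## 3 Hardness of the production grid

Let $\mathbf M\in\mathbb Z^{p\times q}$ and $S_1,\dots,S_q\subset\{0,\dots,N\}$, where $p,q,N\geq1$. We will encode the system

$$
\mathbf M\mathbf z=\mathbf 0,\qquad z_i\in S_i\quad(i=1,\dots,q) \tag{3.1}
$$

as an instance of F on $\Gamma_k$, with $k=1+q(2p+1)$ and $\mathbf b=\mathbf 0$. Put

$$
\nu=\max\Big\{1,\;N\max_j\sum_i|M_{ji}|\Big\},\qquad U=6\nu pN .
$$

Every arc has bounds $\pm U$ unless we specify others. To *close* an arc means to give it cost zero and to fix its flow at zero.

### 3.1 A planar network that multiplies by a matrix

Number the rows $0,1,\dots$ from the top, and close all arcs with an end below row $p$. Call the leftmost column the *ground column*. Divide the other columns, from left to right, into $q$ *bands* of $2p+1$ columns each. Write $(i,c,j)$ for the node of band $i$ in column $c\in\{-p,\dots,p\}$ and row $j$.

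Within a band, horizontal arcs point from even to odd $c$. Vertical arcs point down for even $c$ and up for odd $c$. Horizontal arcs between two bands, or between band 1 and the ground column, point left; those of them in row 0 are closed.

The vertical arcs of the bands between rows 0 and 1 are the *feed arcs*. The *lower arcs* are the arcs with both ends in rows $1,\dots,p$, the arcs of the ground column, and the arc between that column and $s$. In this subsection we assign costs to the lower arcs.

For $j=1,\dots,p$, let

$$
\rho_j=p+1-j,\qquad a(c,j)=\max\{0,\rho_j-|c|\},
$$

$$
\mu(i,c,j)=\begin{cases}
4\nu & |c|<\rho_j\\
2\nu & c=\rho_j\\
2\nu+(-1)^cM_{ji} & c=-\rho_j\\
0&|c|>\rho_j,
\end{cases}
\qquad
\kappa(i,c,j)=\sum_{j'=j}^{p}\mu(i,c,j').
$$

Then $\kappa(i,c,j)$ is positive if $|c|\le\rho_j$ and zero otherwise, and it is at most $4\nu p$. We use the nonnegative convex functions

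$$
\varphi(x)=\max_{t\in\mathbb Z}\{4tx-4\nu t^2\},\qquad
\psi_\kappa(x)=\max_{t\in\mathbb Z}\{(4t+2)x-2\kappa t(t+1)\},
$$

where $\kappa$ is a positive integer. Their breakpoints are integers. For $z\in\mathbb Z$ and $|\tau|\le\nu$, the first maximum at $x=2\nu z+\tau$ is attained by $t=z$. The second maximum at $x=\kappa z$ is attained by $t=z-1$ and $t=z$. Therefore

$$
\varphi(2\nu z+\tau)=4\nu z^2+4z\tau,\qquad 4z\in\partial\varphi(2\nu z+\tau), \tag{3.2}
$$

$$
\psi_\kappa(\kappa z)=2\kappa z^2,\qquad \partial\psi_\kappa(\kappa z)=[4z-2,\,4z+2]. \tag{3.3}
$$

The lower arcs have the following costs.

- The arc $e$ between $(i,c,j)$ and $(i,c+1,j)$ has cost $\alpha_e\varphi$, where $\alpha_e=a(c,j)+a(c+1,j)$. We call it *active* if $\alpha_e>0$. The active arcs of band $i$ in row $j$ form the path between columns $-\rho_j$ and $\rho_j$.
- For $j\ge2$, the arc between $(i,c,j-1)$ and $(i,c,j)$ has cost $\psi_\kappa$, where $\kappa=\kappa(i,c,j)$. It is closed if $\kappa=0$.
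- The arcs from band 1 to the ground column have cost $|x|$.
- All other lower arcs have cost zero.

Let $\omega_i=4\nu\sum_e\alpha_e+2\sum_c\sum_{j\ge2}\kappa(i,c,j)$, where $e$ runs over the active arcs of band $i$.

**Lemma 3.1** *Let $\mathbf z\in\{0,\dots,N\}^q$, and fix the flow on the feed arc at $(i,c,1)$ at $\kappa(i,c,1)z_i$. Among the flows on the lower arcs that satisfy conservation in rows $1,\dots,p$ and in the ground column, the least cost is*

$$
\|\mathbf M\mathbf z\|_1+\sum_{i=1}^q\omega_iz_i^2 . \tag{3.4}
$$

*Proof:* Define a flow $\bar{\mathbf x}$ by adding three parts.

1. Put $2\nu z_i$ on every active arc of band $i$.
2. For all $i$ and $j$, send $M_{ji}z_i$ from $(i,-\rho_j,j)$ leftwards along row $j$, and then up the ground column to $s$.
3. Put $\kappa(i,c,j)z_i$ on the vertical arc above $(i,c,j)$.

The net horizontal outflow at $(i,c,j)$ is $(-1)^c\mu(i,c,j)z_i$, and this equals the net vertical inflow. So conservation holds. The bounds hold by the choice of $U$.

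To prove optimality, let $\pi=0$ at $s$ and on the ground column, and let

$$
\pi(i,c,j)=\eta_j+4(-1)^c a(c,j)z_i,\qquad \eta_j=\operatorname{sign}(\mathbf M\mathbf z)_j .
$$

We claim that for every lower arc $e=(v,w)$ that is not closed, $\pi_v-\pi_w$ is a subgradient of $f_e$ at $\bar x_e$.

An active arc of band $i$ in row $j$ carries $2\nu z_i\pm\tau$, where $\tau=\sum_{i'>i}M_{ji'}z_{i'}$ and the sign is plus if the arc points left. Its potential difference is $4\alpha_ez_i$. Since $|\tau|\le\nu$, the claim follows from (3.2).

On a vertical arc of a band that is not closed, $a(c,j-1)-a(c,j)=1$. The potential difference is thus $4z_i\pm(\eta_{j-1}-\eta_j)$, and (3.3) applies.

Since $a(\pm p,j)=0$, the arc from band 1 to the ground column in row $j$ has potential difference $\eta_j$. It carries $(\mathbf M\mathbf z)_j$, as required. The remaining arcs have zero cost and zero potential difference. This proves the claim.

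If $\mathbf x$ is any competing flow, then $\mathbf x-\bar{\mathbf x}$ is a circulation on the lower arcs. Hence

$$
\sum_e\big(f_e(x_e)-f_e(\bar x_e)\big)\ge\sum_{e=(v,w)}(\pi_v-\pi_w)(x_e-\bar x_e)=0 .
$$

It remains to evaluate the cost of $\bar{\mathbf x}$. By (3.2), an active arc costs $4\nu\alpha_ez_i^2\pm4\alpha_ez_i\tau$. Along the active path of band $i$ in row $j$, the second terms telescope to

$$
\tau\big(\pi(i,\rho_j,j)-\pi(i,-\rho_j,j)\big)=0 .
$$

Adding the costs of the vertical arcs and of the arcs into the ground column gives (3.4). ■

### 3.2 Concave costs on the top row

We now force the feed arcs to carry flows of the form required by Lemma 3.1.

**Proposition 3.2** *One can construct an instance of F on $\Gamma_k$ whose optimal value is $0$ if (3.1) is solvable and at least $1$ otherwise. The construction time and all numbers in the instance are polynomial in $p$, $q$, $N$ and $\max|M_{ji}|$.*

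*Proof:* Give the horizontal arcs of row 0 within the bands, which we call *top arcs*, the bounds $0$ and $N$. Direct the arc between $s$ and $(i,c,0)$ away from $s$ for even $c$, and towards $s$ for odd $c$.

Consider the node $(i,c,0)$. Let $x$ be the flow on its nonlinear arc and $v$ the flow on its feed arc. Let $y_1,\dots,y_d$, where $d\in\{1,2\}$, be the flows on its top arcs. Conservation says that $x=v+\sum_t y_t$. With $\kappa=\kappa(i,c,1)\ge1$, put

$$
Q_{ic}=(\kappa+d)\Big(v^2+\kappa\sum_t y_t^2\Big)-\kappa x^2 . \tag{3.5}
$$

Substituting for $x$, we obtain

$$
Q_{ic}=\sum_t(v-\kappa y_t)^2+\kappa(y_1-y_d)^2 . \tag{3.6}
$$

Let $K=1+N^2\sum_i\omega_i$, and add every $KQ_{ic}$ to the objective function in the form (3.5). These terms are separable, and the only concave ones are on the nonlinear arcs. On one top arc of each band $i$, add the further cost $-\omega_iy^2+\chi_i(y)$, where $\chi_i$ is $0$ on $S_i$ and $1$ at all other integers. The total coefficient of $y^2$ on this arc is at least 1, and the second differences of $\chi_i$ are at least $-2$. So its cost remains convex. All these costs are interpolated linearly between integers.

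Take an integral feasible flow. If some $Q_{ic}$ is positive, the total cost is at least $K-N^2\sum_i\omega_i=1$. Otherwise, by (3.6), all top arcs of band $i$ carry the same $z_i\in\{0,\dots,N\}$, and the feed arcs carry $\kappa(i,c,1)z_i$. Every $\mathbf z\in\{0,\dots,N\}^q$ arises in this way, because $x\le(4\nu p+2)N\le U$. By Lemma 3.1, the least total cost for a given $\mathbf z$ is

$$
\|\mathbf M\mathbf z\|_1+\sum_i\chi_i(z_i).
$$

This is $0$ if $\mathbf z$ solves (3.1) and at least $1$ otherwise. ■

Every convex cost in this instance is smallest at zero, so it can be replaced by parallel and antiparallel arcs with capacities and nonnegative linear costs. We may also direct all nonlinear arcs away from $s$, make their flows nonnegative by placing a demand $U$ at each factory, and make their costs nondecreasing by adding a common linear term. Thus the hardness below holds for ordinary capacitated production-transportation problems on planar networks with all factories on the outer face.

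*Proof of Theorem 2.2:* Deciding whether a simple graph on $\{1,\dots,n\}$ has a clique of size $h$ is NP-hard, and W[1]-hard in the parameter $h$ [4]. Introduce variables

$$
z_i\in\{1,\dots,n\},\qquad z_{ij}\in\{a+(n+1)b\mid a\text{ and }b\text{ are adjacent}\},
$$

and impose $z_i+(n+1)z_j-z_{ij}=0$ for $1\le i<j\le h$. This system has the form (3.1) and is solvable exactly when the clique exists. Proposition 3.2 turns it into an instance on $\Gamma_k$, where $k=O(h^4)$ depends only on $h$ and all numbers are polynomial in $n$.

The class in (a) contains every $\Gamma_k$, which proves (a). For (b), enumerate $\mathcal C$ until a structure with a $\Gamma_k$ minor appears. The time needed depends only on $h$. Close the deleted arcs, and give the contracted arcs cost zero and bounds $\pm|E(\Gamma_k)|U$. Every feasible flow on $\Gamma_k$ extends along spanning trees of the contracted parts, so the optimal value is unchanged. A polynomial algorithm on $\mathcal C$ would therefore make the clique problem fixed-parameter tractable.

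For T, let $D_k$ be the planar dual of $\Lambda_k$. It is the $k\times k$ grid with one more node joined to all boundary nodes, and its nonlinear arcs join that node to the top row. Thus $D_k$ contains $\Gamma_k$, and we close its other arcs. The circulations of a connected plane graph are the tensions of its dual, so we obtain an equivalent instance of T on $\Lambda_k$. To transfer it to a structure with a $\Lambda_k$ minor, fix the tension at zero on the contracted arcs. Give the deleted arcs bounds $\pm|E(\Lambda_k)|U$, and give both kinds of arcs cost zero. The rest of the argument is unchanged. ■

## 4 Decomposition algorithm

In this section, adjacency and connectivity ignore directions. For a node set $C$ of a graph $H$, let $\partial C$ be the set of nodes outside $C$ that have a neighbor in $C$. We use the standard inequality

$$
|\partial(C\cap C')|+|\partial(C\cup C')|\le|\partial C|+|\partial C'| . \tag{4.1}
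$$

A *block* is a maximal connected subgraph without a cut node of its own. We identify blocks and components with their node sets.

### 4.1 Separators in the absence of a grid

A *separation* of $H$ is a pair $(A,A')$ of arc-disjoint subgraphs with union $H$. Its *order* is $|V(A)\cap V(A')|$. A *tangle of order* $\theta$ is a set of separations of order less than $\theta$ with three properties:

- it contains one of $(A,A')$ and $(A',A)$ for every separation of order less than $\theta$;
- no three first members have union $H$;
- no first member contains all nodes of $H$.

We need the following case of [15, Theorem 1.2].

**Rooted grid theorem** *For every $g\geq1$ there is a number $\theta_0(g)$ with this property. Let $\mathcal T$ be a tangle of order at least $\theta_0(g)$ in $H$, and let $X$ be a set of $g$ nodes. Suppose that no $(A,A')\in\mathcal T$ of order less than $g$ has $X\subset V(A)$. Then $H$ has a $g\times g$ grid minor in which each node of the top row is contracted from a set containing a node of $X$.*

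Given a nonempty set $W\subset V(H)$, call a node set $C$ *heavy* if $|C\cap W|>2|W|/3$.

**Lemma 4.1** *For every $k$ there is an integer $\theta$ such that the following hold for every nonempty $W\subset V(H)$.*

(a) *Let all arcs of $R$ have the end $s$, let $\gamma(G,R)<k$, and put $H=G-s$. Then there are a set $Z$ with $|Z|<\theta$ and a set $B$, empty or a component of $H-Z$, such that no nonlinear arc has an end in $B$ and no component of $H-Z-B$ is heavy.*

(b) *Let $\lambda(G,R)<k$, and put $H=G$. Then there are a set $Z$ with $|Z|<\theta$ and a set $B$, empty or a block of $H-Z$, such that no nonlinear arc has both ends in $B$ and no component of $H-Z-B$ is heavy.*

*Proof:* Put $g=8k^3$ and $\theta=\max\{\theta_0(k),\theta_0(g),g^2+1\}$. If $H-Z$ has no heavy component for some $Z$ with $|Z|<\theta$, take $B=\emptyset$. We may therefore assume that $H-Z$ has a heavy component $\beta(Z)$ for every such $Z$. This component is unique, and it meets every set that contains more than a third of $W$. Since it is connected, we have

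$$
|C\cap W|>|W|/3,\quad \partial C\subset Z,\quad |Z|<\theta\quad\Longrightarrow\quad\beta(Z)\subset C . \tag{4.2}
$$

In particular, the intersection of two heavy sets is heavy whenever its boundary has fewer than $\theta$ nodes.

Let $\mathcal T$ consist of the separations $(A,A')$ of order less than $\theta$ for which $\beta(V(A)\cap V(A'))\subset V(A')$. Each such $A$ contains less than a third of $W$, so $\mathcal T$ is a tangle. Call a set $X$ *free* if every heavy set $C$ disjoint from $X$ has $|\partial C|\ge|X|$. The empty set is free, and a free set of size $k$ or $g$ satisfies the hypothesis of the rooted grid theorem.

Let $X$ be free with $t=|X|<g$. Among the heavy sets disjoint from $X$ with at most $t$ boundary nodes, choose an inclusion-minimal one $C_0$. Such sets exist, since $\beta(X)$ is one. Then $|\partial C_0|=t$, and the following hold.

(i) Every heavy proper subset of $C_0$ has at least $t+1$ boundary nodes.

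(ii) If $C$ is heavy, is disjoint from $X$, and has $|\partial C|\le t+1$, then $C\cap C_0$ is heavy and $|\partial(C\cap C_0)|\le|\partial C|$.

Property (i) is the minimality of $C_0$. Property (ii) follows from (4.1) and (4.2), because $|\partial(C\cup C_0)|\ge t$.

*Part (a).* Call the other ends of the nonlinear arcs *factories*. Starting from $X=\emptyset$, add factories one at a time as long as $X$ stays free. If $|X|$ reached $k$, the rooted grid together with $s$ would give a $\Gamma_k$ minor. So the process stops with $t<k$.

Suppose that $C_0$ contains a factory $v$. Since $X\cup\{v\}$ is not free, some heavy set with at most $t$ boundary nodes avoids $X\cup\{v\}$. By (ii), its intersection with $C_0$ contradicts (i). Hence $C_0$ contains no factory. Take $Z=\partial C_0$ and $B=\beta(Z)\subset C_0$.

*Part (b).* Starting from $X=\emptyset$, repeatedly add both ends of a nonlinear arc disjoint from $X$, as long as $X$ stays free. We first show that $|X|$ cannot reach $g$.

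If it did, we would have a $g\times g$ grid minor whose top nodes are matched by $4k^3$ nonlinear arcs. Some of these might also be arcs of the top row. Regard the matching arcs as intervals in the top row. Either $k$ of them are pairwise disjoint, or at least $4k^2$ share a point.

In the second case, the Erdős–Szekeres theorem gives $2k$ intervals with left ends $a_1<\dots<a_{2k}$ and monotone right ends $b_1,\dots,b_{2k}$, all greater than $a_{2k}$. The top-row segments between $b_{2i-1}$ and $b_{2i}$ are disjoint. Each segment, with its two matching arcs, can be contracted to one nonlinear arc between $a_{2i-1}$ and $a_{2i}$.

In both cases we obtain top nodes $a_1<\dots<a_{2k}$ and nonlinear arcs between $a_{2i-1}$ and $a_{2i}$ for $i=1,\dots,k$. Contract the top row between $a_{2i}$ and $a_{2i+1}$ for each $i<k$. The columns $a_1,a_2,a_4,\dots,a_{2k}$ and the next $k$ rows now give a $\Lambda_k$ minor, a contradiction.

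So the process stops with $t<g$. Put $Z_0=\partial C_0$. Let $e$ be a nonlinear arc with both ends in $C_0$. Its ends could not be added to $X$. By (ii), therefore, some heavy subset of $C_0$ avoids both ends and has at most $t+1$ boundary nodes. Let $C_e$ be an inclusion-minimal such set, and call it *exceptional* if $Z_0\not\subset\partial C_e$.

There are at most $t$ distinct exceptional sets. Indeed, suppose that $z\in Z_0$ belongs to neither $\partial C_e$ nor $\partial C_{e'}$. Then $C_e\cup C_{e'}$ contains no neighbor of $z$, so it is a proper subset of $C_0$. By (i) and (4.1), the set $C_e\cap C_{e'}$ has at most $t+1$ boundary nodes, and hence is heavy. Minimality gives $C_e=C_{e'}$.

Let $Z$ be the union of $Z_0$ and the boundaries of the exceptional sets. Then $|Z|+1\le(t+1)^2<\theta$. We claim that for each nonlinear arc $e$ of $H-Z$ there is a set $Y_e$ of at most one node such that $\beta(Z\cup Y_e)$ contains neither end of $e$. This follows from (4.2) in three cases.

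- If an end of $e$ lies outside $C_0$, then both ends do, because neither is in $Z_0$. Take $Y_e=\emptyset$.
- If $C_e$ is exceptional, take $Y_e=\emptyset$.
- Otherwise take $Y_e=\partial C_e\setminus Z_0$, which has at most one node.

The blocks of $H-Z$ are the bags of a tree decomposition. Every tree decomposition has a bag whose removal leaves no component with more than half of $W$ (see [4, Chapter 7]). Let $B$ be such a block.

Suppose that a nonlinear arc $e$ has both ends in $B$. Then $B\setminus Y_e$ is connected and contains an end of $e$, so it is disjoint from $\beta(Z\cup Y_e)$. The heavy connected set $\beta(Z\cup Y_e)$ therefore lies in a component of $H-Z-B$. This contradicts the choice of $B$. ■

### 4.2 Algorithm description and complexity

Let $H$ be as in Lemma 4.1, and put $f_e=+\infty$ outside the bounds of $e$. For $C\subset V(H)$, let $E_C$ be the set of arcs of $G$ with at least one end in $C$. We compute a table $\Phi_C$ of least costs on $E_C$.

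- For F, the table is indexed by the integral net outflows along $E_C$ at the nodes of $\partial C$, each at most $mU$ in absolute value. We minimize over integral flows on $E_C$ that satisfy conservation in $C$. No condition is imposed at $s$, since its equation follows from the others.
- For T, the table is indexed by the potentials on $\partial C$, and we minimize over the potentials on $C$. Since $G$ is connected, all potentials may be taken in $\{0,\dots,mU\}$.

For $C=V(H)$ the table has a single entry, the optimal value. The recursion follows the pattern of the treewidth algorithm of Robertson and Seymour [17].

```
procedure TABLE(C)
begin
    choose v ∈ C and let W := ∂C ∪ {v};
    find Z and B as in Lemma 4.1, trying all Z with |Z| < θ;
    Y := W ∪ (Z ∩ C);  B' := (B ∩ C) \ Y;
    for each component D of the subgraph induced by C \ (Y ∪ B') do
        Φ_D := TABLE(D);
    assemble Φ_C as in Lemma 4.3 and return it
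end;
```

**Lemma 4.2** *The call TABLE$(V(H))$ generates at most $|V|$ calls, and $|\partial C|\le3\theta+2$ in each of them. Each component $D$ has at most one neighbor in $B'$ for T, and none for F.*

*Proof:* The node $v$ chosen in a call belongs to no set passed on by that call, and the sets passed on are disjoint. So no node is chosen twice.

Each $D$ lies in a component $D'$ of $H-Z-B$. If $B$ is a component of $H-Z$, then $D'$ has no neighbor in $B$. If $B$ is a block, then $D'$ has at most one, since two would allow the block to be enlarged. Every other node of $\partial D$ lies in $Z$ or in $W\cap D'$. By induction $|W|\le3\theta+3$, and $D'$ is not heavy. Hence

$$
|\partial D|\le1+(\theta-1)+(2\theta+2)=3\theta+2 .\qquad■
$$

**Lemma 4.3** *The table $\Phi_C$ can be assembled from the tables $\Phi_D$ with $(mU)^{O(\theta)}$ operations.*

*Proof:* Note that $|Y|\le4\theta+2$.

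For F, the set $E_C$ is partitioned into the sets $E_D$, the set $E_{B'}$, and single arcs with both ends in $Y\cup\{s\}$. These parts meet only in $Y\cup\{s\}$. The set $E_{B'}$ contains no nonlinear arc, so each entry of $\Phi_{B'}$ is the value of a convex minimum cost flow problem [2]. Regard every part as a table indexed by the net outflows at $Y$, and combine the tables one at a time by $(\min,+)$-convolution. Finally, retain the entries with outflow $b_w$ at each $w\in Y\cap C$.

For T, enumerate the potentials on $Y$. Once they are fixed, Lemma 4.2 shows that each $\Phi_D$ depends on at most one potential in $B'$. The same is true of the cost of each remaining arc with an end in $Y$. The arcs with both ends in $B'$ have convex costs. What is left to minimize therefore has the form

$$
\text{constant}+\sum_{w\in B'}h_w(\pi_w)+\sum_{e=(w,w'),\ w,w'\in B'}f_e(\pi_w-\pi_{w'}), \tag{4.3}
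$$

with arbitrary $h_w$ and convex $f_e$. Over an integer range, any such function can be minimized by one minimum cut computation in a graph whose size is polynomial in the range and the number of terms [12]. Infinite values are handled by large penalties, taken to grow linearly in the case of $f_e$ so as to preserve convexity. Minimizing over the potentials on $Y\cap C$ then gives $\Phi_C$. ■

*Proof of Theorem 2.1:* Parts (a) and (b) follow from Lemmas 4.1–4.3. An optimal solution is recovered by storing the minimizers. All intermediate numbers have polynomial bit length.

For (c), we may assume $k\ge2$. Solve the conservation equations on a spanning tree, obtaining an integral $\mathbf x^0$ with $|x^0_e|\le|V|U$. The solutions of these equations are the vectors $\mathbf x^0+\boldsymbol\xi$, where $\boldsymbol\xi$ is a tension of the planar dual $G^*$. Thus F becomes an instance of T on $(G^*,R)$. By (b), it suffices to show that $\lambda(G^*,R)<k$.

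Suppose that $\Lambda_k$ is a minor of $(G^*,R)$. Duality exchanges deletion and contraction. So $G$ has a minor with the cycle matroid of the graph $D_k$ from Section 3.2, and with the same nonlinear arcs. The graph $D_k$ is 3-connected and has no loops. By Whitney's theorem [16, Section 5.3], its cycle matroid determines it up to isolated nodes. Hence $D_k$, and with it $\Gamma_k$, is a minor of $(G,R)$, a contradiction. ■

## 5 Approximate solutions and the dichotomy

Branch-and-bound algorithms such as that of [14] return an *$\epsilon$-optimal* solution, that is, a feasible solution whose value is within $\epsilon$ of the optimum. Theorem 2.1 also provides such solutions for real data.

**Proposition 5.1** *Under the structural assumptions of any part of Theorem 2.1, let the bounds be real numbers in $[-U,U]$, let $\mathbf b$ be real, and suppose that the instance is feasible. Let each $f_e$ be $L$-Lipschitz on its interval, and convex for $e\notin R$. Then, for fixed $k$, an $\epsilon$-optimal solution can be found with a number of operations and function evaluations polynomial in $m$ and $LU/\epsilon$.*

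*Proof:* Find a feasible solution by a maximum flow or shortest path computation, and translate it to the origin. The feasible set is now the intersection of the space of circulations, or of tensions, with a box that contains $\mathbf 0$. Extend each $f_e$ with slope $-L$ to the left of its interval and slope $L$ to the right. This preserves the Lipschitz constant and convexity.

Put $\delta=\epsilon/(2Lm^2)$ and round the bounds outwards to multiples of $\delta$. Use the algorithm of Section 4, which works equally with real cost tables, to find a best solution $\hat{\mathbf x}$ in $\delta\mathbb Z^E$. By total unimodularity, some such solution is within $\delta$ of a true optimal solution in every coordinate. The cost of $\hat{\mathbf x}$ thus exceeds the optimum by at most $Lm\delta$.

The integral circulation or tension $\hat{\mathbf x}/\delta$ is a sum of $\{0,\pm1\}$-valued ones that conform to it in sign [18]. Dropping a summand moves each coordinate towards zero without passing it, so no new bound is violated. Each original bound is violated by less than $\delta$, and is restored by dropping one summand that is nonzero on that arc. After at most $m$ such steps the solution is feasible, and its cost has grown by at most $Lm^2\delta$. The total error is at most $\epsilon$. ■

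**Corollary 5.2** *Let $\mathcal C$ be a class of structures, each of which is planar or has all its nonlinear arcs at one node. Assume that $\mathcal C$ is recursively enumerable and FPT $\ne$ W[1], or that $\mathcal C$ is closed under connected minors and P $\ne$ NP. Then the following are equivalent:*

(a) *$\gamma$ is bounded on $\mathcal C$;*

(b) *F is solvable on $\mathcal C$ in pseudo-polynomial time;*

(c) *for explicit piecewise linear costs with rational data, an $\epsilon$-optimal solution of F on $\mathcal C$ can be found in time polynomial in the input length and $LU/\epsilon$.*

*The same equivalence holds for T and $\lambda$, with no planarity or common-node restriction.*

*Proof:* Statement (a) implies (b) by Theorem 2.1, and implies (c) by Proposition 5.1. With $\epsilon=1/3$, statement (c) determines the optimal value of an integral instance in time polynomial in its unary length. Hence each of (b) and (c) implies (a) by Theorem 2.2. ■

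The algorithm of Theorem 2.1 can also accommodate one inseparable concave term in a fixed number of arcs, the low-rank situation of [14]. An integral optimal solution still exists, so it suffices to enumerate the values on those arcs.

The exponent $d(k)$ comes from the rooted grid theorem and is large, and we make no claim of practical efficiency. For flows on nonplanar networks whose nonlinear arcs have no common end, Theorem 2.2 still applies. Whether bounded $\gamma$ suffices for tractability there remains open.
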